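\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Env}{\mathcal{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\An}{\mathrm{An}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{A Short Proof of Identifiability for\\
Differentiable Invariant Causal Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Data from several environments can reveal causal directions that a single
distribution leaves open. Differentiable Invariant Causal Discovery
(\textbf{DICD}) exploits this by minimizing the squared loss over those acyclic
models whose coefficients are optimal in every environment. Wang et al.\ showed
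that, for a linear Gaussian system, the true model is the only solution,
provided that for each non-source node some two environments differ in the noise
variance of that node alone. This paper proves their theorem in a few lines. We
look at the last wrong coefficient in the equation of a node. One normal equation
shows that this error is the omission of a true edge, and the omission raises the
loss. No regression has to be solved, and no elimination of nodes is needed. The
same argument gives a sharp loss gap and uses neither Gaussian noise nor the
acyclicity constraint on the candidates.
\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

Causal discovery asks for the directed acyclic graph (DAG) that generated a set
of observations. NOTEARS \cite{notears} made this search accessible to gradient
methods by pairing a least-squares loss with a smooth acyclicity constraint.
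When the noise variances are unequal, however, a wrong graph can have a smaller
loss than the true one \cite{loh}. Wang et al.\ \cite{dicd} proposed DICD as a
remedy. In the spirit of invariant risk minimization \cite{irm}, it admits only
\emph{stable} graphs, whose best coefficients are the same in all environments.

Table~\ref{tab:example} shows the effect on two variables. The reversed graph
beats the truth in both environments, but its coefficient changes, so it is
rejected. The empty graph is wrong and yet stable, so only its loss can rule it
out. The main theorem of \cite{dicd} says that, with enough environments, every
wrong graph fails in one of these two ways.

\begin{table}[ht]
\centering
\caption{The model $X_1=z_1$, $X_2=X_1/2+z_2$. The variance of $z_1$ is $4$.
The variance of $z_2$ is $1$ in $e_1$ and $2$ in $e_2$.}
\label{tab:example}
\begin{tabular}{lccccc}
\toprule
 & \multicolumn{2}{c}{Coefficient} & \multicolumn{2}{c}{Loss} & \\
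Graph & $e_1$ & $e_2$ & $e_1$ & $e_2$ & Stable\\
\midrule
$1\to2$ (true) & $1/2$ & $1/2$ & $5$ & $6$ & yes\\
$2\to1$ & $1$ & $2/3$ & $4$ & $17/3$ & no\\
no edge & -- & -- & $6$ & $7$ & yes\\
\bottomrule
\end{tabular}
\end{table}

The only earlier proof of this theorem that we know is the original one, which
has three stages. The first solves the regression on the true graph by matrix
inversion. The second shows that a stable graph never regresses a non-source
node on a descendant, through an iterative search among the fitted parents and a
formula for one regression coefficient. The third divides the true and fitted
parents into three classes and eliminates them one at a time, with a separate
estimate for each class.

We work with the \emph{difference} between the true and the fitted coefficients,
and inspect only its last nonzero entry in the causal order. The noise of the
corresponding variable survives in the residual, because nothing later can
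cancel it. A stable residual, on the other hand, contains none of the noises of
its own regressors. So this variable is a true parent that was left out, and its
surviving noise adds to the loss. This one observation replaces the second and
third stages, and the normal equations make the first immediate. The choice of a
last wrong coefficient is borrowed from the analysis of invariant prediction by
Peters, B\"uhlmann and Meinshausen \cite{icp}; see Section~\ref{sec:related}.

This paper contributes the following:
\begin{itemize}
\item A short, self-contained proof of the identifiability theorem of DICD and
of the loss comparison behind it \cite[Theorems 4.1 and 4.2]{dicd}.
\item With no further work, a sharp loss gap, a weaker condition on the
environments, and the removal of both Gaussianity and the acyclicity constraint
on the candidates.
\end{itemize}

\section{Preliminary}
\label{sec:prelim}

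We fix the model and express each variable in terms of the noises.

\vspace{5pt}
\noindent\textbf{Assumptions.}
Let $\Env$ be a finite, nonempty set of environments. In each of them,
$X_1,\dots,X_d$ follow the linear structural equation model (SEM)
\begin{equation}\label{eq:sem}
X_i=\sum_k W^0_{ki}X_k+z_i .
\end{equation}
(i) The matrix $W^0$ is common to all environments. (ii) Its graph, which has an
edge $k\to i$ exactly when $W^0_{ki}\neq0$, is a DAG. (iii) In environment $e$,
the noises $z_i$ are centered and uncorrelated, with variances $0<v_i^e<\infty$.
The independent Gaussian noises of \cite{dicd} are a special case. We write
$\E_e$ for expectation in environment $e$, and call a node without parents a
\emph{source}.

\vspace{5pt}
\noindent\textbf{Noise Expansion.}
Number the nodes so that $W^0_{ki}\neq0$ implies $k<i$. Let
$\An(j)\subseteq\{1,\dots,j-1\}$ be the set of ancestors of $j$, which is empty
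for a source. Repeated substitution in Equation~\eqref{eq:sem} gives
\begin{equation}\label{eq:expand}
X_j=z_j+\sum_{k\in\An(j)}t_{jk}z_k ,
\end{equation}
where the $t_{jk}$ depend only on $W^0$. The numbering serves the analysis only;
candidate graphs need not respect it.

\section{Methodology}

We now recall the linear form of DICD and write its invariance constraint as a
set of equations.

\subsection{The DICD Program}

A candidate is a matrix $W\in\mathbb{R}^{d\times d}$ with zero diagonal. Its
residuals and its loss in environment $e$ are
\[
r_i=X_i-\sum_k W_{ki}X_k,\qquad \Loss^e(W)=\sum_i\E_e[r_i^2].
\]
As in the proof in \cite{dicd}, the loss is taken at the population level.

\begin{definition}
A candidate $W$ is \emph{stable} if, for every $e\in\Env$, it minimizes
$\Loss^e$ among the matrices that vanish wherever $W$ does.
\end{definition}

The stable graphs of \cite{dicd} are the graphs of stable candidates, and DICD
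is the program
\begin{equation}\label{eq:dicd}
\min_W\ \sum_{e\in\Env}\Loss^e(W)
\quad\text{s.t. $W$ is stable and acyclic.}
\end{equation}

\subsection{Normal Equations}

The loss is a convex quadratic, and
$\partial\Loss^e/\partial W_{ji}=-2\,\E_e[r_iX_j]$. Hence $W$ is stable if and
only if, for all $i$ and $j$,
\begin{equation}\label{eq:normal}
W_{ji}\neq0\ \Longrightarrow\ \E_e[r_iX_j]=0\ \text{ for all }e\in\Env .
\end{equation}

\section{Theoretical Analysis}

The following is the main theorem of \cite{dicd}, with identifiability spelled
out in the sense used there.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:prelim}, suppose that each non-source node $j$
has a pair of environments $e_1,e_2\in\Env$ with
\begin{equation}\label{eq:diverse}
v_j^{e_1}\neq v_j^{e_2}\quad\text{and}\quad
v_k^{e_1}=v_k^{e_2}\ \text{ for all }k\neq j .
\end{equation}
Then $W^0$ is stable, and every stable $W\neq W^0$ satisfies
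$\Loss^e(W)>\Loss^e(W^0)$ for all $e\in\Env$. In particular, $W^0$ is the unique
solution of Program~\eqref{eq:dicd}, so the graph and its coefficients are
\textbf{identifiable}.
\end{theorem}

The proof has two steps, both under the hypotheses of Theorem~\ref{thm:main}.
Lemma~\ref{lem:cancel} shows that a stable residual is free of the noises of its
regressors. Theorem~\ref{thm:gap} applies this to the last wrong coefficient.

\begin{lemma}\label{lem:cancel}
Let $r=\sum_k a_kz_k$, with coefficients that do not depend on the environment.
If $\E_e[rX_j]=0$ for all $e\in\Env$, then $a_j=0$.
\end{lemma}

\begin{proof}
By Equation~\eqref{eq:expand}, the hypothesis reads
\begin{equation}\label{eq:linear}
a_jv_j^e+\sum_{k\in\An(j)}a_kt_{jk}v_k^e=0\quad\text{for all }e\in\Env .
\end{equation}
If $j$ is a source, this says $a_jv_j^e=0$. Otherwise, subtracting the equations
for the pair in \eqref{eq:diverse} leaves $a_j(v_j^{e_1}-v_j^{e_2})=0$.
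\end{proof}

\begin{theorem}\label{thm:gap}
Let $W$ be stable, and suppose that its $i$-th column differs from that of
$W^0$. Let $j$ be the largest index with $W_{ji}\neq W^0_{ji}$. Then
$W_{ji}=0\neq W^0_{ji}$, and
\begin{equation}\label{eq:gap}
\E_e[r_i^2]\ \geq\ v_i^e+(W^0_{ji})^2\,v_j^e\quad\text{for all }e\in\Env .
\end{equation}
\end{theorem}

\begin{proof}
Put $\delta=W^0_{ji}-W_{ji}\neq0$. By Equations~\eqref{eq:sem} and
\eqref{eq:expand},
\begin{align}
r_i&=z_i+\sum_{k\leq j}(W^0_{ki}-W_{ki})X_k\nonumber\\
   &=z_i+\delta z_j+\sum_{k<j}c_kz_k\label{eq:residual}
\end{align}
for some constants $c_k$. Both diagonals vanish, so $j\neq i$, and the
coefficient of $z_j$ in $r_i$ is $\delta\neq0$. Lemma~\ref{lem:cancel} and
\eqref{eq:normal} therefore force $W_{ji}=0$. Then $W^0_{ji}=\delta\neq0$, so
$j<i$. The noises in Equation~\eqref{eq:residual} are thus all distinct, and
adding the variances of the terms gives \eqref{eq:gap}.
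\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The $i$-th residual of $W^0$ is $z_i$, which by Equation~\eqref{eq:expand} is
uncorrelated with every $X_j$, $j<i$. So $W^0$ satisfies \eqref{eq:normal}, and
$\Loss^e(W^0)=\sum_iv_i^e$. In any stable $W$, column $i$ contributes $v_i^e$ to
$\Loss^e(W)$ if it is correct, and strictly more, by \eqref{eq:gap}, if it is
wrong.
\end{proof}

This completes the proof. The rest of the section records what else it gives.

\vspace{5pt}
\noindent\textbf{Loss Gap.}
The bound \eqref{eq:gap} is sharp: the empty graph in Table~\ref{tab:example}
exceeds the true loss by exactly $(1/2)^2\cdot4=1$. We never used that $W$ is
acyclic, so deleting that constraint from Program~\eqref{eq:dicd} does not change
the solution. Theorem~\ref{thm:gap} also shows that a node with a wrong column
has a true parent. Hence a stable graph has no edge into a true source, a case
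that the argument in \cite{dicd} sets aside.

\vspace{5pt}
\noindent\textbf{Weaker Assumptions.}
Wang et al.\ regard the equalities in \eqref{eq:diverse} as restrictive and
argue informally that they can be relaxed. Here \eqref{eq:diverse} serves only
to deduce $a_j=0$ from Equation~\eqref{eq:linear}. If $a_j\neq0$, that equation
writes the vector $v_j=(v_j^e)_{e\in\Env}$ as a combination of the vectors of
the ancestors of $j$. All results of this section therefore hold under the
condition
\[
v_j\notin\operatorname{span}\{v_k:k\in\An(j)\}\quad\text{for every }j .
\]
This is strictly weaker than \eqref{eq:diverse}, and lets all variances change
at once. An example is the graph $1\to2$ with $v_1=(1,2)$ and $v_2=(1,3)$.

\vspace{5pt}
\noindent\textbf{Competing Models.}
Identifiability is often understood to mean that no other model explains the
same data. This version follows too, even if the other model does not satisfy
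\eqref{eq:diverse}. The proof is in the Appendix.

\begin{corollary}\label{cor:models}
Under the hypotheses of Theorem~\ref{thm:main}, let a second linear SEM
satisfying (i)--(iii), with matrix $W$, give the same covariance matrix of
$(X_1,\dots,X_d)$ in each environment. Then $W=W^0$.
\end{corollary}

\section{Related Work}
\label{sec:related}

We first describe where the ingredients of the proof come from, and then turn to
neighboring results.

\vspace{5pt}
\noindent\textbf{Sources of the argument.}
The theorem, the notion of stability and the node-by-node comparison of losses
are due to Wang et al.\ \cite{dicd}. Their proof also compares the two
environments in \eqref{eq:diverse} and also selects causally last nodes, once
among the fitted parents and then repeatedly among the true and fitted parents
together. Peters et al.\ \cite{icp} expand the residual in the coefficient errors
and select a youngest variable with a nonzero error. They use an intervention on
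that variable to contradict the invariance of the residual distribution. That
step is unavailable here, since the noise of the target changes and a source may
never be perturbed. Lemma~\ref{lem:cancel} takes its place, and the outcome is a
loss gap instead of a contradiction. Subtracting second moments across
environments is the basis of backShift \cite{backshift} and the causal Dantzig
\cite{dantzig}. Ghassami et al.\ \cite{ghassami} learn structure from the
invariance of regression coefficients under changing noise variances.

\vspace{5pt}
\noindent\textbf{Other identifiability results.}
Loh and B\"uhlmann \cite{loh} recover the DAG by weighted least squares when the
noise variances are known up to a common factor. Nguyen and Sabuncu
\cite{nguyen} choose among invariant sets by prediction error, and Patel
\cite{patel} describes the invariant sets under activation conditions on parents
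and descendants. Both keep the mechanism of the target fixed, including its
noise. Montagna \cite{montagna}, and Montagna and Locatello \cite{locatello},
identify nonlinear models from two auxiliary environments under faithfulness and
variability conditions. These works use other criteria and hypotheses, and do not
address the solutions of Program~\eqref{eq:dicd}.

\section{Conclusion and Future Work}

The identifiability of linear DICD rests on one fact: in each equation of a
stable model, the last wrong coefficient is an omitted true edge. A single normal
equation proves this, and the strict loss comparison follows by adding variances.

Like the original theorem, our result concerns linear models, population losses
and exact stability. It would be useful to know whether the gap \eqref{eq:gap}
leads to a finite-sample guarantee for the penalized objective that DICD
optimizes in practice.

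\appendix
\section*{Proof of Corollary~\ref{cor:models}}

\begin{proof}
Stability and the covariances of the residuals depend only on the covariance
matrices of $(X_1,\dots,X_d)$, so we may compute them in either model. In the
second model the residuals of $W$ are the noises. They are therefore pairwise
uncorrelated, and $W$ is stable by the first two sentences of the proof of
Theorem~\ref{thm:main}, which do not use \eqref{eq:diverse}.

Return to the true model and suppose that $W\neq W^0$. Let $i$ be the first wrong
column, and take $j<i$ as in Theorem~\ref{thm:gap}. Column $j$ is correct, so
$r_j=z_j$. Equation~\eqref{eq:residual} now gives
$\E_e[r_ir_j]=\delta v_j^e\neq0$, a contradiction.
\end{proof}

\end{document}
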